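# Optimal Randomized Consistency–Robustness Trade-offs for the Parking Permit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact trade-off between consistency and robustness for randomized algorithms for the laminar parking permit problem with a predicted solution, for every number of permit types. We also characterize all achievable concave bounds on the competitive ratio as a function of the prediction error. For three types, both results remain exact when permits may start on any day.

## 1 Introduction

An online algorithm has to commit to purchases before it knows whether they will pay off. A learned predictor can recommend what to buy, but it may be wrong. A learning-augmented algorithm is therefore judged by two numbers (Lykouris & Vassilvitskii, 2021; Kumar et al., 2018). Its consistency compares it with the recommendation, and its robustness compares it with the optimum. Improving one usually worsens the other, and the basic question is which pairs are possible.

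We answer this question for the parking permit problem of Meyerson (2005). Our starting point is Theorem 2 of Anonymous (n.d.), which analyses a randomized primal-dual algorithm for three nested permit types. For all values of its parameters, the consistency bound of that theorem exceeds $2$ and its robustness bound exceeds $\frac{e+1}{e-1}\approx2.164$.

Let $S_0=0$, $S_1=1$ and $S_{k+1}=S_k/(1-e^{-S_k})$ for $k\ge1$. For $K\ge2$ nested types and every $\beta\ge S_K$, we prove that the least consistency of a $\beta$-robust randomized algorithm is exactly

$$\gamma_K(\beta)=\frac{\beta}{S_{K-1}}\ln\frac{\beta}{\beta-S_{K-1}}. \tag{1}$$

Robustness below $S_K$ is impossible. For three types, (1) gives the following rounded values.

| Robustness $\beta$ | $S_3\approx1.991$ | 2.164 | 2.5 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| Optimal consistency | 1.991 | 1.796 | 1.583 | 1.421 | 1.202 | 1.089 |

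The upper bound is Theorem 2. The lower bound follows from Theorem 4, which describes all concave error-dependent guarantees. Theorem 3 treats permits with arbitrary starting days.

### 1.1 Problem definition

There are $K\ge2$ permit types with costs $0<C_1\le\dots\le C_K$ and integer durations $D_1<\dots<D_K$. A permit $J$ of type $k$ is an interval of $D_k$ days, and it costs $C(J)=C_k$. We distinguish two versions.

- In the *laminar* problem $\mathcal P_K$, each $D_k$ divides $D_{k+1}$, and the permits of type $k$ are the intervals $\{jD_k+1,\dots,(j+1)D_k\}$. The day–week–year problem of Anonymous (n.d.) is $\mathcal P_3$ with costs $1,B,A$.
- In the *general* problem $\mathcal G_K$, a permit may start on any day.

An instance $I$ consists of the costs, the durations and a finite nonempty set $W$ of rainy days. The weather is revealed day by day, and every rainy day must lie in a permit bought on or before that day. We write $OPT$ for the optimal offline cost and $ALG$ for the expected cost of the algorithm. The weather and the prediction do not depend on the algorithm's random choices.

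### 1.2 Prediction model

On each rainy day $t$, the prediction $\Pi$ names a permit $P(t)$ containing $t$. Its type is denoted by $a(t)$. In $\mathcal P_K$ we require distinct named permits to be disjoint. Let $c(\Pi)$ be the total cost of the distinct named permits. The *error* is $\eta=c(\Pi)/OPT\ge1$.

This covers the model of Anonymous (n.d.), where the advice for a year or a week arrives at its start. Take $P(t)$ to be the longest advised permit containing $t$, or the day permit if there is none. Then $c(\Pi)$ is at most the cost of following the advice. Our lower bound uses a single prediction announced in advance, so it applies to that model too.

An algorithm is *$\beta$-robust* if always $ALG\le\beta\cdot OPT$, and *$\gamma$-consistent* if always $ALG\le\gamma\cdot c(\Pi)$. It has *profile* $f$ if always $ALG\le f(\eta)\cdot OPT$. Here "always" ranges over all instances with $K$ types and all predictions.

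### 1.3 Related work

Meyerson (2005) showed that the randomized competitive ratio without predictions is $\Theta(\log K)$. Coester & Turoczy (2026) introduced the sequence $S_K$ and proved that $S_K=\ln K+\ln\ln K+o(1)$. They gave the lower bound $S_K$, which they conjectured to be tight, and the upper bound $S_K+2+o(1)$. We use their rounding rule and their idea of composing ski rental lower bounds recursively.

For $K=2$, formula (1) is the known ski rental trade-off. It was attained by Kumar et al. (2018) and shown to be optimal by Wei & Zhang (2020) and Bamas et al. (2020). The last paper added predictions to the online primal-dual method (see Buchbinder et al., 2007), and we follow its principle of raising the advised variable faster. Its set cover theorem applies to the fractional version of $\mathcal P_K$ and gives consistency $O(1/(1-\lambda))$ with robustness $O(\log(K/\lambda))$. We know of no earlier tight randomized trade-off for any $K\ge3$.

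Kharchenko & Kononov (2024) gave a deterministic algorithm with predictions for three types. Ameli et al. (2025) and Coester et al. (2026) obtained error-dependent bounds for parking permits with other predictions and error measures, which are not directly comparable with ours. Prescribing a whole error profile was proposed by Elenter et al. (2024) for one-way trading.

## 2 A primal-dual online algorithm

This section describes an algorithm controlled by a vector of weights that may change every day. It applies to both $\mathcal P_K$ and $\mathcal G_K$. In Section 3 the prediction will select the weights.

The linear relaxation of the problem is

$$\sum_J C(J)x_J\to\min,\qquad \sum_{J\ni t}x_J\ge1\quad\forall t\in W,\qquad x\ge0,$$

and its dual is

$$\sum_{t\in W}\xi_t\to\max,\qquad \sum_{t\in J\cap W}\xi_t\le C(J)\quad\forall J,\qquad \xi\ge0. \tag{2}$$

For $\lambda\in(0,1]$ and real $z$, define

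$$\varphi(z)=\frac{z}{1-e^{-z}},\qquad \psi_\lambda(z)=\frac{\varphi(\lambda z)}{\lambda}=\frac{z}{1-e^{-\lambda z}},$$

with $\varphi(0)=1$. Thus $\psi_1=\varphi$ and $S_k=\varphi(S_{k-1})$ for $k\ge1$.

The function $\varphi(z)=\frac z2+\frac z2\coth\frac z2$ is positive, increasing and convex on $\mathbb R$. It satisfies $\varphi(z)=z+\varphi(-z)$ and $\varphi'(0)=\frac12$. Consequently,

$$z<\varphi(z)\le\psi_\lambda(z)\quad\text{and}\quad\tfrac12\le\psi_\lambda'(z)\le1\qquad(z\ge0), \tag{3}$$

$$\psi_\lambda(z)\le\varphi(z)+\tfrac1\lambda-1\qquad(z\in\mathbb R). \tag{4}$$

Inequality (4) is convexity between $0$ and $z$. The increments $S_k-S_{k-1}=\varphi(-S_{k-1})$ are positive and decreasing.

Among the permits of type $k$ containing day $t$, let $J_k(t)$ be the one that ends last. Let $\tau_k(t)$ be the first day after it, and put $\tau_0(t)=t$. In both versions, $\tau_k(t)$ is nondecreasing in $k$ and in $t$. The currently uncovered fraction of day $s$ is

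$$u(s)=1-\sum_{J\ni s}x_J.$$

**Algorithm 1** (with parameter $\beta$). Start with $x=0$ and $\xi=0$. On each rainy day $t$:

1. Receive weights $0=w_0<w_1<\dots<w_K=\beta$.
2. While $u(t)>0$, raise $\xi_t$ at rate $1$, and raise each $x_{J_k(t)}$ at rate $p_k/C_k$, where
$$p_k=w_k\,u(\tau_k(t))-w_{k-1}\,u(\tau_{k-1}(t)).$$
3. Let $\Delta_k$ be today's increase of $x_{J_k(t)}$. If no purchased permit covers $t$, buy one permit, choosing $J_k(t)$ with probability $\Delta_k/\sum_l\Delta_l$.

Step 3 is the rounding rule of Coester & Turoczy (2026, Lemma 8). We include its short analysis.

**Lemma 1.** *Algorithm 1 is well defined, covers all rainy days, and has $ALG=\beta\sum_t\xi_t$.*

*Proof.* On day $t$, every permit with $x_J\ne0$ starts no later than $t$ and ends before $\tau_K(t)$. Hence $u(\tau_K(t))=1$, and $u$ is nondecreasing on the days $s\ge t$ as long as $x\ge0$.

Step 2 is a linear system of differential equations. While $u(t)>0$, monotonicity gives $p_k\ge(w_k-w_{k-1})u(t)>0$, so the variables only grow and remain nonnegative. The sum $\sum_kp_k$ telescopes to $\beta$. Thus $u(t)$ falls at rate at least $\beta/C_K$, the loop stops with $u(t)=0$, and the fractional cost is $\beta\sum_t\xi_t$.

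We show by induction that, after rainy day $t$, each day $s\ge t$ is uncovered with probability $u(s)$. Just before step 3, day $t$ is uncovered with probability equal to the old value of $u(t)$, which is $\sum_l\Delta_l$. So $J_k(t)$ is bought today with probability $\Delta_k$.

If $t$ is uncovered, so is every later day. The probability that $s$ is uncovered therefore falls by $\sum_{k:\,s\in J_k(t)}\Delta_k$, exactly as $u(s)$ does. This completes the induction and shows that the expected cost equals the fractional cost. ∎

The next theorem bounds the dual load of a permit using only two adjacent weights. It will give both robustness and consistency.

**Theorem 1.** *Let $J$ be a permit of type $k$, and let $R\subseteq J\cap W$, $q\ge0$ and $\mu\in(0,1]$. Suppose that on every day of $R$,*

$$w_k\ge\psi_\mu(q)\qquad\text{and}\qquad w_k-w_{k-1}\ge\psi_\mu(q)-q. \tag{5}$$

*Then $\sum_{t\in R}\xi_t\le\mu C_k$.*

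When $w_{k-1}\le q$, the second inequality in (5) follows from the first.

*Proof.* Let $T$ be the last day of $J$. While the loop runs on a day $t\in J$, put

$$U=u(\tau_k(t)),\qquad v=u(T)/U.$$

Since $t\le T<\tau_k(t)$ and $u(t)>0$, we have $0<v\le1$. Primes will denote derivatives with respect to $\xi_t$.

Let $\rho=\sum_{l>k}p_l/C_l$. The permits $J_l(t)$ with $l\le k$ do not cover $\tau_k(t)$, so $-U'\le\rho$.

Let $i\in\{1,\dots,k\}$ be the least index with $\tau_i(t)>T$. Every $J_l(t)$ with $l\ge i$ covers $T$. Using $C_l\le C_k$ for $l\le k$, telescoping, and then using $\tau_{i-1}(t)\le T$, we get

$$-u(T)'\ \ge\ \rho+\frac{w_kU-w_{i-1}u(\tau_{i-1}(t))}{C_k}\ \ge\ \rho+\frac{w_kU-w_{k-1}u(T)}{C_k}.$$

It follows that

$$-v'=\frac{-u(T)'+vU'}{U}\ \ge\ \frac{(1-v)\rho}{U}+\frac{w_k-w_{k-1}v}{C_k}\ \ge\ \frac{w_k-w_{k-1}v}{C_k}>0.$$

If the loop runs again on a later day of $J$, then $u(T)$ is still positive in between. Passing to that day leaves the numerator of $v$ unchanged and cannot decrease its denominator. So $v$ never increases.

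On the days of $R$ we have $w_k-w_{k-1}v\ge\psi_\mu(q)-qv>0$. Indeed, both expressions are affine in $v$, and (5) compares them at $v=0$ and $v=1$. Therefore

$$\sum_{t\in R}\xi_t\le C_k\int_0^1\frac{dv}{\psi_\mu(q)-qv}=\mu C_k.\qquad∎$$

**Remark 1.** The constant weights $w_k=S_k$ satisfy (5) with $(q,\mu)=(S_{k-1},1)$. They give the prediction-free endpoint $\beta=\gamma=S_K$ of (1). Our concern is the rest of the curve.

## 3 Prediction-augmented primal-dual algorithm

Fix $\lambda\in(0,1]$, where smaller values express more trust in the prediction. Put $\beta_0=0$ and

$$\beta_k=\beta_k(\lambda)=\psi_\lambda(S_{k-1})\qquad(k\ge1).$$

By (3), this sequence is increasing and $\beta_k\ge S_k$.

**Algorithm 2.** Run Algorithm 1 with $\beta=\beta_K$. On rainy day $t$, use the weights

$$w_k=\begin{cases}S_k,&k<a(t),\\ \beta_k,&k\ge a(t).\end{cases}$$

For three types, $(w_1,w_2,w_3)$ equals $(1,\frac e{e-1},\beta_3)$ when the year is named, $(1,\beta_2,\beta_3)$ when the week is named, and $(\frac1\lambda,\beta_2,\beta_3)$ when the day is named.

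These weights limit the load of a named permit to a $\lambda$ fraction of its cost. The difficulty is that spending more on a short named permit leaves less for the longer ones. Part (b) of the next lemma shows that enough is left. Its case $s=0$ is the inequality $1/(1-e^{-1/\lambda})\le\lambda/(1-e^{-\lambda})$, known from ski rental (see Bamas et al., 2020).

**Lemma 2.** *Let $\lambda\in(0,1]$.*

*(a) If $0\le x\le\frac85$, then $\varphi(x+\frac1\lambda-1)\le\psi_\lambda(x)$.*

*(b) If $s\ge0$, then $\varphi(\psi_\lambda(s))\le\psi_\lambda(\varphi(s))$.*

*Proof.* (a) Write $r=1/\lambda$ and $F(r)=r\varphi(x/r)-\varphi(x+r-1)$. We must show that $F(r)\ge0$ for $r\ge1$. We have $F(1)=0$ and

$$F'(r)=\kappa(x/r)-\varphi'(x+r-1),\qquad\text{where}\quad \kappa(z)=\varphi(z)-z\varphi'(z)=\Big(\frac{z/2}{\sinh(z/2)}\Big)^2.$$

Comparing power series gives $\sinh y/y\le e^{y^2/6}$. Hence $\kappa(z)\ge e^{-z^2/12}\ge1-z^2/12$. Since $x^2<3$, this yields $\kappa(x/r)\ge1-\frac1{4r^2}$.

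Next, for $z>0$,

$$1-\varphi'(z)=e^{-z}\cdot\varphi(z)\cdot\frac{\varphi(z)-1}{z}.$$

The last two factors increase with $z$, the final one by convexity. From $e^{8/5}<5$ we get $\varphi(\frac85)>2$. As $x+r-1\le r+\frac35$ and $r+\frac35\ge\frac85$,

$$1-\varphi'(x+r-1)\ \ge\ 1-\varphi'(r+\tfrac35)\ \ge\ \frac{e^{1-r}}5\cdot2\cdot\frac58=\frac{e^{1-r}}4.$$

On $[1,3]$ we have $e^{1-r}\ge r^{-2}$, because $2\ln r+1-r$ is concave and nonnegative at both ends. So $F'\ge0$, and hence $F\ge0$, on $[1,3]$.

For $r\ge3$, the relations $\varphi(z)\ge1+z/2$ and $\varphi(z)=z+\varphi(-z)$ give

$$F(r)\ge1-\frac x2-\varphi(-x-2).$$

This is positive for $x\le1$, since $\varphi(-2)=\frac2{e^2-1}<\frac12$. It is positive for $1\le x\le\frac85$, since $\varphi(-3)=\frac3{e^3-1}<\frac15$.

(b) By continuity we may assume $s>0$. Put $\delta=\varphi(-s)\in(0,1)$ and $\sigma=\psi_\lambda(-s)>0$. Then

$$\varphi(s)=s+\delta,\qquad\psi_\lambda(s)=s+\sigma,\qquad e^{-s}=\frac\delta{s+\delta},\qquad e^{-\lambda s}=\frac\sigma{s+\sigma}.$$

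Substituting these identities gives

$$\frac1{\varphi(\psi_\lambda(s))}=\frac{1-e^{-s}e^{-\sigma}}{s+\sigma}=\frac{s+\sigma\delta/\varphi(\sigma)}{(s+\sigma)(s+\delta)},$$

$$\frac1{\psi_\lambda(\varphi(s))}=\frac{1-e^{-\lambda s}e^{-\lambda\delta}}{s+\delta}=\frac{s+\sigma\delta/\psi_\lambda(\delta)}{(s+\sigma)(s+\delta)}.$$

It therefore suffices to show that $\varphi(\sigma)\le\psi_\lambda(\delta)$. By (4) we have $\sigma\le\delta+\frac1\lambda-1$, so this follows from (a) with $x=\delta$. ∎

**Theorem 2.** *For every $K\ge2$, every $\lambda\in(0,1]$, every instance of $\mathcal P_K$ and every prediction, Algorithm 2 satisfies*

$$ALG\le\frac{S_{K-1}}{1-e^{-\lambda S_{K-1}}}\cdot\min\{OPT,\ \lambda\,c(\Pi)\}.$$

*Proof.* The leading factor is $\beta_K$. By Lemma 1, it is enough to bound $\sum_t\xi_t$ by each term of the minimum.

*Robustness.* We show that $\xi$ is feasible for (2). Fix a permit $J$ of type $k$ and let $R=J\cap W$. There are two cases.

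1. Some $t\in R$ has $a(t)>k$. Then $P(t)\supseteq J$. Distinct named permits are disjoint, so the same permit is named on all days of $R$. On these days $w_{k-1}=S_{k-1}$ and $w_k=S_k$. Thus (5) holds with $(q,\mu)=(S_{k-1},1)$.

2. Every $t\in R$ has $a(t)\le k$. On these days $w_k=\beta_k$ and $w_{k-1}\le\beta_{k-1}$. For $k\ge2$, Lemma 2(b) gives
$$\varphi(\beta_{k-1})=\varphi(\psi_\lambda(S_{k-2}))\le\psi_\lambda(\varphi(S_{k-2}))=\beta_k.$$
For $k=1$ we have $\varphi(\beta_0)=1\le\beta_1$. Thus (5) holds with $(q,\mu)=(\beta_{k-1},1)$.

In both cases Theorem 1 gives $\sum_{t\in R}\xi_t\le C_k$. By weak duality, $\sum_t\xi_t\le OPT$.

*Consistency.* Let $P$ be a named permit of type $k$, and let $R=\{t\in W:P(t)=P\}$. On these days $w_{k-1}=S_{k-1}$ and $w_k=\psi_\lambda(S_{k-1})$. Theorem 1 with $(q,\mu)=(S_{k-1},\lambda)$ gives $\sum_{t\in R}\xi_t\le\lambda C(P)$. These sets $R$ partition $W$, so $\sum_t\xi_t\le\lambda\,c(\Pi)$. ∎

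**Remark 2.** Write $e_T(\alpha)=(1+1/T)^{\alpha T}$. For all $A,B$ and all $\lambda,\mu\in(0,1]$, the consistency and robustness bounds of Anonymous (n.d., Theorem 2) are at least

$$\frac{\mu}{1-e_B(-\mu)}+\frac{\lambda}{1-e_A(-\lambda)}>2\qquad\text{and}\qquad1+\frac1{e_A(\lambda)-1}+\frac1{e_B(\mu)-1}>\frac{e+1}{e-1},$$

respectively. With $K=3$ and robustness $\frac{e+1}{e-1}$, Algorithm 2 has consistency $(1+\frac1e)\ln(1+e)<1.8$. This one setting improves both bounds for every choice of their parameters. Moreover, our consistency tends to $1$ as $\lambda\to0$.

In $\mathcal G_K$, one permit can contain days of both kinds considered in the robustness proof. We handle this by changing the weights.

**Theorem 3.** *For every $\lambda\in(0,1]$ there is an algorithm for $\mathcal G_K$ with $ALG\le\beta\min\{OPT,\lambda\,c(\Pi)\}$, where*

*(a) $\beta=\beta_K(\lambda)$ if $K\le3$;*

*(b) $\beta=\beta_{2K-1}(\lambda)$ for any $K$. This is at most $\beta_K(\lambda)+\ln2+o(1)$ as $K\to\infty$, uniformly in $\lambda$.*

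*Proof.* We run Algorithm 1 and write $a=a(t)$. As in Theorem 2, it suffices to check (5) in two forms, each time with $q$ depending only on the type $k$. For robustness we check it with $\mu=1$ on all rainy days. For consistency we check it with $\mu=\lambda$ on the days with $a=k$.

(a) Use the weights

$$w_k=S_k\ \ (k<a),\qquad w_k=S_k+\tfrac1\lambda-1\ \ (a\le k<K),\qquad w_K=\beta_K.$$

Let $q^*=S_{K-1}+\frac1\lambda-1$. Since $S_{K-1}\le\frac e{e-1}<\frac85$, Lemma 2(a) gives $w_K\ge\varphi(q^*)>q^*\ge w_{K-1}$. So the weights increase, and $(q,\mu)=(q^*,1)$ works for type $K$.

For $k<K$ we have $w_k\ge S_k$ and $w_k-w_{k-1}\ge S_k-S_{k-1}$, so $(S_{k-1},1)$ works. Finally, $w_{a-1}=S_{a-1}$, and $w_a\ge\psi_\lambda(S_{a-1})$ by (4) or by the definition of $\beta_K$. So $(S_{a-1},\lambda)$ gives consistency.

(b) Use $w_0=0$ and the increasing weights

$$w_k=S_{2k-1}\ \ (1\le k<a),\qquad w_k=\beta_{2k-1}\ \ (k\ge a).$$

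We have $w_{a-1}\le S_{2a-2}$ and $w_a=\psi_\lambda(S_{2a-2})$, so $(S_{2a-2},\lambda)$ gives consistency.

For robustness, $(0,1)$ works for $k=1$ because $w_1\ge1$. For $k\ge2$ take $q=S_{2k-3}$. Then $w_k\ge S_{2k-1}>\varphi(q)$. If $k\le a$, then $w_{k-1}=q$ and (5) follows. If $k>a$, then (3) and the decreasing increments of $(S_j)$ give

$$w_k-w_{k-1}\ge\tfrac12(S_{2k-2}-S_{2k-4})\ge S_{2k-2}-S_{2k-3}=\varphi(q)-q.$$

Lastly, (3) gives $\beta_{2K-1}-\beta_K\le S_{2K-2}-S_{K-1}$. This difference is $\ln2+o(1)$, because $S_K=\ln K+\ln\ln K+o(1)$ (Coester & Turoczy, 2026, Lemma 10). ∎

## 4 Optimality of the algorithm

We now show that every achievable concave profile is attained by choosing $\lambda$ at random, or by occasionally following the prediction outright. Formula (1) is a special case.

Let $f:[1,\infty)\to[0,\infty)$ be concave, with a discontinuity at $1$ allowed. Define

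$$h(x)=\min\{f(1),\ xf(1/x)\}\quad(0<x\le1),\qquad h(x)=f(1)\quad(x>1),$$

and put $h(0)=\lim_{x\downarrow0}h(x)$. On $(0,1]$ the function $h$ is concave and attains its maximum at $1$. It is therefore nondecreasing, continuous and concave on $[0,\infty)$. Let $Z$ be an exponential random variable with mean $1$, and set

$$L_K(f)=\mathbb E\,h(Z/S_{K-1}).$$

We will use the identity

$$\mathbb E\min\{Z/s,\lambda\}=\frac{1-e^{-\lambda s}}s=\frac1{\psi_\lambda(s)}\qquad(s>0). \tag{6}$$

**Theorem 4.** *Let $K\ge2$ and let $f$ be as above. A randomized algorithm for $\mathcal P_K$ with profile $f$ exists if and only if $L_K(f)\ge1$. For $\mathcal G_K$, this condition is necessary for all $K$ and sufficient for $K\le3$.*

*Proof.* *Sufficiency.* Let $\nu$ be the measure on $(0,1]$ for which $\nu((x,1])$ is the right derivative of $h$ at $x$. Then, using (6) for the second equality,

$$h(x)=h(0)+\int\min\{x,\lambda\}\,d\nu(\lambda),\qquad L:=L_K(f)=h(0)+\int\frac{d\nu(\lambda)}{\beta_K(\lambda)}.$$

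Make one random choice at the start. Give mass $h(0)/L$ to buying exactly the named permits. Give mass $d\nu(\lambda)/(L\beta_K(\lambda))$ to the algorithm of Theorem 2, or of Theorem 3(a), with parameter $\lambda$. The total mass is $1$, and

$$ALG\le\frac{c(\Pi)}L\Big(h(0)+\int\min\{1/\eta,\lambda\}\,d\nu(\lambda)\Big)=\frac{c(\Pi)\,h(1/\eta)}L\le f(\eta)\,OPT.$$

*Necessity.* We use recursively generated random weather, in the spirit of Meyerson (2005). The dry gaps that let it serve both versions of the problem come from Coester & Turoczy (2026, Lemma 9).

Fix an integer $m\ge2$. Let $C_k=m^{k-1}$ and $D_k=(4m^2)^{k-1}$, and call the laminar intervals of length $D_k$ *$k$-blocks*. Let $G$ be geometric with $\Pr[G>j]=(1-1/m)^j$ for $j\ge0$, and let $M=\min\{G,m^2\}$.

Only the first $K$-block is *active*. Each active $k$-block with $k\ge2$ draws an independent copy of $M$ and activates its $(k-1)$-blocks in positions $1,3,\dots,2M-1$. The active $1$-blocks are the rainy days. They all lie among the first $D_K/2$ days. The prediction always names the first $K$-block, so $c(\Pi)=C_K$.

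Consider an algorithm with profile $f$. For an outcome $I$ of this process, let $X(I)$ be the algorithm's expected spending during the first $D_K/2$ days.

**Step 1: $X(I)\le C_K\,h(OPT(I)/C_K)$.** Put $y=OPT(I)/C_K\in(0,1]$. The profile gives $X(I)\le C_K\,yf(1/y)$.

Let $I'$ be obtained from $I$ by making the whole second half of the first $K$-block rainy. The price per day $C_k/D_k$ decreases with $k$, so covering that half without type $K$ costs at least $2m^2C_{K-1}>C_K$. Hence $OPT(I')=C_K$ and $\eta=1$ on $I'$. The algorithm cannot distinguish $I$ from $I'$ during the first half, so $X(I)\le f(1)C_K$ as well.

**Step 2: $\mathbb E X(I)\ge(1-o(1))C_K$ as $m\to\infty$.** Active $k$-blocks are never adjacent. So in either version of the problem, a permit of type $k$ meets at most one of them.

Condition on the weather up to a rainy day $t$. For $l\ge2$, suppose $t$ lies in the $j$-th active sub-block of its $l$-block. About the variable $M$ of that $l$-block, the history reveals only that $M\ge j$. The expected number of further active sub-blocks is thus at most $m-1$, and each has at most $m^{l-2}$ rainy days in expectation. So the expected number of rainy days from $t$ to the end of its $k$-block is at most

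$$1+\sum_{l=2}^k(m-1)m^{l-2}=C_k. \tag{7}$$

Fix the algorithm's random bits. Say that a purchased permit *serves* those of its rainy days that fall on or after the day of purchase. The event that $t$ is the first day served by a given permit depends only on the weather up to $t$. Conditioned on this event, (7) shows that the expected number of days served by the permit is at most its cost.

Every rainy day is served by a permit bought in the first half. Summing over permits and days $t$, and averaging over the random bits, we get

$$\mathbb EX(I)\ge\mathbb E|W|=(\mathbb EM)^{K-1}=C_K\big(1-(1-1/m)^{m^2}\big)^{K-1}=(1-o(1))C_K.$$

**Step 3: $\limsup_{m\to\infty}\mathbb E\,h(OPT(I)/C_K)\le L_K(f)$.** Assign the value $Y_1=1$ to each active $1$-block. To an active $k$-block assign

$$Y_k=\min\Big\{1,\ \frac1m\sum_{j=1}^MY_{k-1}^{(j)}\Big\},$$

where the sum runs over its active sub-blocks. By induction, its rainy days can be covered at cost $C_kY_k$. In particular, $OPT(I)/C_K\le Y_K$.

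Let $g$ be continuous, concave and nondecreasing on $[0,\infty)$, and constant on $[1,\infty)$. Jensen's inequality conditioned on $M$, together with $M\le G$, gives

$$\mathbb E\,g(Y_k)\le\mathbb E\,g\Big(\frac Gm\,\mathbb EY_{k-1}\Big).$$

As $m\to\infty$, the variable $G/m$ converges in distribution to $Z$. Since $g$ is bounded, continuous and nondecreasing,

$$\limsup\mathbb EY_{k-1}\le\frac1{S_{k-1}}\quad\Longrightarrow\quad\limsup\mathbb E\,g(Y_k)\le\mathbb E\,g(Z/S_{k-1}). \tag{8}$$

Take $g(x)=\min\{x,1\}$. Starting from $Y_1=1/S_1$, relations (6) and (8) give $\limsup\mathbb EY_k\le1/S_k$ for every $k$. Now (8) with $k=K$ and $g=h$ proves the claim of this step.

Together, the three steps give $1\le L_K(f)$. ∎

**Corollary 1.** *Consider $\mathcal P_K$ with any $K\ge2$, or $\mathcal G_K$ with $K\in\{2,3\}$. A $\beta$-robust and $\gamma$-consistent randomized algorithm exists if and only if $\beta\ge S_K$ and $\gamma\ge\gamma_K(\beta)$. These conditions are necessary for every $\mathcal G_K$ as well. They remain necessary if consistency is required only when the predicted solution is optimal.*

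*Proof.* If $\beta\ge S_K$, put $\lambda=\frac1{S_{K-1}}\ln\frac\beta{\beta-S_{K-1}}$. Then $\lambda\in(0,1]$, $\beta_K(\lambda)=\beta$ and $\lambda\beta=\gamma_K(\beta)$. Apply Theorem 2 or Theorem 3(a).

Conversely, suppose an algorithm is $\beta$-robust and has ratio at most $\gamma$ whenever $\eta=1$. Put $\lambda=\min\{1,\gamma/\beta\}$. The algorithm has the concave profile given by $f(1)=\lambda\beta$ and $f(\eta)=\beta$ for $\eta>1$. For this profile, $h(x)=\beta\min\{x,\lambda\}$.

Theorem 4 and (6) give $\beta\ge\beta_K(\lambda)\ge S_K$. Solving the first inequality for $\lambda$ yields $\gamma\ge\lambda\beta\ge\gamma_K(\beta)$. ∎

For $K=3$, the hard instances have $C_1=D_1=1$ and last one year, and the advice is to buy the year and no week. They thus belong to the setting of Anonymous (n.d.).

## 5 Conclusions

We found the optimal randomized consistency for every feasible robustness and every number of laminar permit types, together with all achievable concave error profiles. The same answers hold for three types with arbitrary starting days.

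For four or more types with arbitrary starting days, the exact curve remains open. Our algorithm is within an additive $\ln2+o(1)$ in robustness, and $\lambda(\ln2+o(1))$ in consistency, of the lower-bound point $(\beta_K(\lambda),\lambda\beta_K(\lambda))$.

Optimality here refers to the worst case over costs and durations, and to predictions judged by the cost of the solution they describe. Particular price lists or richer forecasts may allow better bounds.

## References

A. J. Ameli, L. Sanità, and M. Venzin. Learning-augmented online covering problems. arXiv:2507.06032, 2025.

Anonymous. The primal-dual learning augmented algorithm for parking permit problem with three permit types. Manuscript under double-blind review, n.d.

E. Bamas, A. Maggiori, and O. Svensson. The primal-dual method for learning augmented algorithms. *NeurIPS*, 2020.

N. Buchbinder, K. Jain, and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. *ESA*, 2007.

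C. Coester, A. Tudose, and A. Turoczy. Learning-augmented online minimization with dual predictions. *ICML*, 2026. arXiv:2606.05380.

C. Coester and A. Turoczy. Primal-dual online algorithms for the parking permit problem. *ESA*, LIPIcs 388, 81:1–81:16, 2026. arXiv:2607.08262.

A. Elenter, S. Angelopoulos, C. Dürr, and Y. Lefki. Overcoming brittleness in Pareto-optimal learning-augmented algorithms. *NeurIPS*, 2024.

Y. Kharchenko and A. Kononov. A learning-augmented algorithm for the parking permit problem with three permit types. *LNCS* 14766, 116–126, 2024.

R. Kumar, M. Purohit, and Z. Svitkina. Improving online algorithms via ML predictions. *NeurIPS*, 2018.

T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. *Journal of the ACM*, 68(4), 2021.

A. Meyerson. The parking permit problem. *FOCS*, 2005.

A. Wei and F. Zhang. Optimal robustness-consistency trade-offs for learning-augmented online algorithms. *NeurIPS*, 2020.
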